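\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\title{Private Information Retrieval from Maximally Recoverable Databases with Arbitrary Colluding Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study information-theoretic private information retrieval (PIR) from a database encoded with a maximally recoverable locally repairable code (MR-LRC) with $g$ local groups, locality $r$, local distance $\delta$, dimension $k$, length $n$ and minimum distance $d$. Mart\'inez-Pe\~nas gave a scheme in which each local group acts as one server and only whole groups collude. We obtain privacy against \emph{any} $\tau$ nodes, with each node answering from its own content. For all parameters, we prove that suitable Tamo--Barg codes are maximally recoverable, and that for $1\le\tau<d$ they allow the rate
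$$ R=\frac{d-\tau+(\lceil k/r\rceil-1)\max\{0,\delta-\tau\}}{n}. $$
When $\tau$ is the number of nodes in $t$ groups, this is at least the earlier rate for $t$ colluding groups. If $r$ divides $k$, it is optimal over all MR-LRCs and all non-adaptive schemes of this kind, as the number of files grows. Otherwise it is within $(\delta-1)/n$ of optimal. Our bound on the field size of these codes is exponential in $n$ in general. We therefore also give explicit array MR-LRCs, with alphabet size polynomial in $g$ for fixed $r$ and $\delta$, that come within $2(\delta-1)/n$ of optimal for $\delta\le\tau\le n-\lceil k(r+\delta-1)/r\rceil$. Finally, in the original model and with the original code and field, we increase the rate whenever $r,k\ge2$.
\end{abstract}

\section{Introduction}\label{sec intro}

A private information retrieval (PIR) scheme \cite{chor} lets a user download one of $m$ files from a distributed database while hiding which file was requested. We require information-theoretic privacy against coalitions that pool their queries, and we measure efficiency by the \emph{rate}, the ratio of the file size to the amount downloaded.

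For storage with a generalized Reed--Solomon (GRS) code of length $N$ and dimension $k$, the star product scheme of \cite{hollanti} resists any $\tau$ colluding nodes at rate
\begin{equation}\label{eq grs rate}
\frac{N-k-\tau+1}{N}.
\end{equation}
As $m$ grows, this was shown to be optimal for $\tau=1$ in \cite{banawan}, for $k=1$ in \cite{sun-colluding}, and within restricted classes of linear schemes in \cite{holzbaur}. Higher rates are possible for a fixed number of files \cite{sun-conjecture,disguise,sun-zhang}. These works concern MDS codes, in which repairing one node requires contacting $k$ others.

Locally repairable codes (LRCs) \cite{gopalan,kamath} avoid that cost. Their $n=gw$ nodes form $g$ local groups of size $w=r+\delta-1$, and any $r$ nodes of a group determine the whole group. Maximally recoverable LRCs (MR-LRCs) \cite{blaum,gopalan-MR} correct every erasure pattern that this structure permits. Mart\'inez-Pe\~nas \cite{source} gave a PIR scheme for the MR-LRCs of \cite{universal}, which are built from linearized Reed--Solomon codes \cite{linearizedRS} over $\F_{q^r}$ with $q>\max\{r+\delta-3,g\}$. With $N=gr$ and $k+rt\le N$, it resists $t$ colluding \emph{local groups} at rate
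\begin{equation}\label{eq old rate}
R_0=\frac{N-k-rt+1}{N}.
\end{equation}
We know of no later improvement of this result. It has three limitations. Each group must compute its response jointly. Nothing is guaranteed against a coalition that meets $t+1$ groups, even one with only $t+1$ nodes. And codes with fewer than $r$ global parities, that is, with $N-k<r$, are excluded.

Other work on LRCs does treat nodes as separate servers. Kumar et al.\ \cite{kumar} reach the rate $1-k/n$ for a class of LRCs without collusion. They also give a protocol for colluding nodes and arbitrary linear codes, whose rate has to be worked out for each code, and evaluate it on short examples. The quantum scheme of \cite{allaix} runs inside single local groups. These works do not determine the rate that MR-LRCs allow under collusion.

In this work we remove all three limitations. Let $d$ be the minimum distance of an MR-LRC with the given parameters. Our results, collected in Theorem \ref{th summary}, are the following.
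\begin{enumerate}
\item For all $g,r,\delta,k$ there is a linear MR-LRC which, for every $1\le\tau<d$, has a scheme private against any $\tau$ nodes with rate
\begin{equation}\label{eq new rate}
R_1=1-\frac{k+\tau-1+(\lceil k/r\rceil-1)(\min\{\tau,\delta\}-1)}{n}.
\end{equation}
The choice $\tau=wt$ covers every union of $t$ groups, and all other sets of that size, and still gives $R_1\ge R_0$. For fixed $w$ the field size is $O(g2^n)$, and it is $O(g^{h-1})$ if $h=N-k\ge2$ is also fixed.
\item As $m\to\infty$, no non-adaptive scheme in which nodes answer separately, on any MR-LRC, exceeds (\ref{eq new rate}) with $\lfloor k/r\rfloor$ in place of $\lceil k/r\rceil$. Thus $R_1$ is optimal when $r\mid k$, and the last term of its numerator is then the exact cost of locality. For $\tau\ge d$ the rate must tend to zero.
\item For fixed $r$ and $\delta$, explicit array MR-LRCs with alphabet size polynomial in $g$ achieve rate at least $1-(\lceil kw/r\rceil+\tau-1)/n$ whenever this is positive. Explicit linear MR-LRCs over fields of size $O(g^r)$, the same order as in \cite{source}, achieve $R_0$ against any $rt$ nodes.
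\item With the model, code and field of \cite{source}, the rate $R_0$ can be increased whenever $r,k\ge2$. If $r\mid k$, it becomes $(N-k-rt+r)/N$.
\end{enumerate}

The main step is to place MR-LRCs inside Reed--Solomon codes. It is argued in \cite{source} that deleting the local parities of a non-trivial MR-LRC cannot leave a GRS code, because MR-LRCs need large fields \cite{gopi}. However, a GRS code may itself be defined over a large field, and Theorem \ref{th explicit} gives such MR-LRCs for all parameters. Theorem \ref{th TB} goes further and puts the local parities inside the Reed--Solomon code too, so that they contribute to the rate.

Several ingredients are borrowed. The retrieval step is the star product scheme of \cite{hollanti}, with information sets arranged as in \cite{transitive,kumar}. The codes of Theorem \ref{th TB} belong to the family of Tamo and Barg \cite{tamo-barg}. We count their possible local groups as Micheli does \cite{micheli}, and select among them by a version of the uniform position principle \cite[Ch.~III]{acgh}. Reed--Solomon outer codes were used for distance-optimal LRCs over large fields in \cite{tpd}, and our array codes spread local parities over the nodes in the manner of \cite{papailiopoulos}. The upper bound conditions on the content of some nodes and applies privacy to others, an idea used for MDS codes in \cite{sun-conjecture}. Item 4 is a short consequence of \cite{hollanti} and of the decomposition of linearized Reed--Solomon codes found by H\"ormann and Horlemann \cite{hoermann}.

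Section \ref{sec model} fixes the model and Section \ref{sec codes} constructs the codes. Section \ref{sec schemes} contains the schemes, the upper bound and the main theorem. Section \ref{sec further} treats mixed coalitions and lists what remains open.

\section{Private information retrieval with colluding nodes}\label{sec model}

We write $[n]=\{1,\dots,n\}$, and a set used as a subscript denotes restriction to those coordinates. Fix positive integers $g,r,\delta,k$, and set
$$ w=r+\delta-1,\qquad n=gw,\qquad N=gr,\qquad h=N-k. $$
We assume that $h\ge0$ and $w\ge2$, since $w=1$ is the setting of \cite{hollanti}. Write
$$ k=\kappa r+\rho\ \text{ with }\ 1\le\rho\le r,\qquad d=n-\kappa w-\rho+1, $$
so that $\kappa=\lceil k/r\rceil-1$ and $d\ge\delta$. The $n$ coordinates, called \emph{nodes}, are partitioned into local groups $\Gamma_1,\dots,\Gamma_g$ of size $w$. A set of nodes is \emph{admissible} if it has at most $r$ nodes in each group.

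\begin{definition}[\textbf{MR-LRCs \cite{blaum,gopalan-MR}}]\label{def MR}
Let $\Sigma$ be a finite alphabet, and let $\C\subseteq\Sigma^n$ have $|\Sigma|^k$ codewords. An \emph{information set} is a set of $k$ nodes whose symbols determine the codeword. The code is an \emph{LRC} if any $r$ symbols of a group determine all symbols of that group. It is an \emph{MR-LRC} if, in addition, every admissible set of size $k$ is an information set.
\end{definition}

Equivalently, keeping any $r$ nodes in each group leaves an MDS code. We call $\C$ \emph{linear} if $\Sigma$ is a field $\F$ and $\C$ is a subspace, and an \emph{array code} if $\Sigma=\F^\ell$ and $\C$ is $\F$-linear. A file may consist of $b$ \emph{stripes} that are encoded separately. This \emph{folding} gives an MR-LRC over $\Sigma^b$.

We will index the nodes by $\Z_g\times\Z_w$, the first coordinate naming the group. Translations then permute the groups, and each node lies in exactly $|B|$ of the $n$ translates of a set $B$.

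The files $X^1,\dots,X^m$ are independent and uniform, with $L$ bits each. File $i$ is encoded into the codeword $Y^i$, and node $z$ stores $Y_z=(Y^1_z,\dots,Y^m_z)$.

\begin{definition}\label{def PIR}
A \emph{PIR scheme} specifies, for each $i\in[m]$, random queries $Q^i=(Q^i_z)_z$ independent of the files. Node $z$ returns a response $A^i_z$, which is a fixed function of $Q^i_z$ and $Y_z$, and whose length is determined by $Q^i_z$. The file $X^i$ must be determined by $Q^i$ and $A^i=(A^i_z)_z$.

The scheme is \emph{private against} a set $T$ of nodes if the distribution of $Q^i_T$ does not depend on $i$. It is \emph{$\tau$-private} if this holds whenever $|T|\le\tau$.
\end{definition}

Responses need not be linear. Queries are non-adaptive: if a scheme has several iterations, then $Q^i$ collects the queries of all of them. We always require privacy against single nodes, so the expected length $D_z$ of $A^i_z$ in bits does not depend on $i$.

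\begin{definition}
The \emph{rate} of the scheme is $R=L/D$, where $D=\sum_zD_z$.
\end{definition}

In the \emph{group model}, which is that of \cite{source}, the same definitions apply with the $g$ groups as servers in place of the $n$ nodes. A $wt$-private scheme is in particular a scheme in the group model that is private against $t$ groups.

\section{MR-LRCs inside Reed--Solomon codes}\label{sec codes}

\subsection{Fibres in uniform position}

Our first local groups will be fibres of a polynomial $\phi\in\F_q[x]$ of degree $w$. Call $\alpha\in\F_q$ \emph{split} if $\phi-\alpha$ has $w$ distinct roots in $\F_q$. Let $\Omega$ be an algebraic closure of $\F_q$. We use two classical facts.
\begin{itemize}
\item[(F1)] Suppose that the characteristic does not divide $2w$, that $\phi'$ has $w-1$ distinct roots in $\Omega$, and that $\phi$ takes distinct values at them. Then $\phi(x)-y$ has Galois group $S_w$ over $\Omega(y)$ \cite[Sec.~4.4]{serre}.
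\item[(F2)] If $\phi(x)-y$ has Galois group $S_w$ over $\Omega(y)$, then there are $q/w!+O(\sqrt q)$ split values, with an implied constant depending only on $w$. This is a case of the Chebotarev theorem for function fields \cite{cohen,micheli}.
\end{itemize}
For a prime $q>w$, both apply to $\phi=x^w-x$. Indeed, $\phi'=wx^{w-1}-1$ has distinct roots, and $\phi(\eta)=(1/w-1)\eta$ at each such root $\eta$.

\begin{lemma}\label{lemma uniform}
Let $q>w$ be prime and let $\phi=x^w-x$. Let $f_1,\dots,f_s\in\F_q[x]$ be non-zero, with degrees that are at most $\Delta$ and pairwise distinct modulo $w$. Then, for all but at most $2^w\Delta$ split values $\alpha$, every $s\times s$ minor of the matrix $(f_i(\omega))_{i\in[s],\,\omega\in\phi^{-1}(\alpha)}$ is non-zero.
\end{lemma}
\begin{proof}
Write $f_i=\sum_{e=0}^{w-1}f_{i,e}(\phi)x^e$ with $f_{i,e}\in\F_q[y]$. The matrix $(f_{i,e}(y))$ has rank $s$ over $\Omega(y)$. Otherwise, clearing denominators would give $\sum_ip_i(\phi)f_i=0$ for polynomials $p_i$ that are not all zero, whereas the non-zero terms of this sum have distinct degrees.

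Let $\xi_1,\dots,\xi_w$ be the roots of $\phi(x)-y$. Multiplying by their Vandermonde matrix shows that $(f_i(\xi_j))$ has rank $s$, so one of its $s\times s$ minors is non-zero. By (F1), the Galois group permutes these minors transitively up to sign. Hence all of them are non-zero.

Now consider
$$ \Pi(t_1,\dots,t_w)=\prod_{J\subseteq[w],\,|J|=s}\Big(\det\big(f_i(t_j)\big)_{i\in[s],\,j\in J}\Big)^2, $$
a symmetric polynomial of degree at most $2\binom ws s\Delta$. Express it in the elementary symmetric polynomials. At $(\xi_1,\dots,\xi_w)$, the one of degree $w$ equals $\pm y$ and the others are constant. Thus $\Pi(\xi_1,\dots,\xi_w)$ is a non-zero polynomial in $y$ of degree at most
$$ \frac2w\binom ws s\Delta=2\binom{w-1}{s-1}\Delta\le2^w\Delta. $$
Its value at a split $\alpha$ is the product of the squares of the minors in the statement.
\end{proof}

\subsection{Maximally recoverable Tamo--Barg codes}

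Let $\phi\in\F_q[x]$ be monic of degree $w$. For $1\le r'\le w$ and $k'\ge0$, put
$$ V(r',k')=\big\langle\,\phi^{\lfloor i/r'\rfloor}x^{\,i\bmod r'} : 0\le i<k'\,\big\rangle\subseteq\F_q[x]. $$
The listed polynomials have strictly increasing degrees, so this space has dimension $k'$.

\begin{construction}[\textbf{Tamo--Barg codes \cite{tamo-barg}}]\label{constr TB}
Choose distinct split values $\alpha_1,\dots,\alpha_g$, and identify $\Gamma_j$ with $\phi^{-1}(\alpha_j)\subseteq\F_q$. The code consists of the evaluations of the polynomials of $V(r,k)$ at the $n$ nodes.
\end{construction}

We recall the basic properties of these spaces in the form that we need.

\begin{lemma}\label{lemma TB}
Let $f\in V(r',k')$.
\begin{enumerate}
\item On each group, $f$ agrees with a polynomial of degree less than $r'$.
\item If $k'\ge r'$ and $f$ has $r'$ zeros in $\Gamma_j$, then $f=(\phi-\alpha_j)\tilde f$ with $\tilde f\in V(r',k'-r')$.
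\item Let $k'=\kappa r'+\rho'$ with $1\le\rho'\le r'$. If $f$ has $r'$ zeros in each of $\kappa$ groups and $\rho'$ zeros in a further group, then $f=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The elements of $V(r',k')$ are the sums $\sum_{e<r'}f_e(\phi)x^e$ with $\deg f_e<\lceil(k'-e)/r'\rceil$. On $\Gamma_j$, such a sum equals $\sum_ef_e(\alpha_j)x^e$, which proves Item 1. If it has $r'$ zeros there, then $f_e(\alpha_j)=0$ for all $e$, which proves Item 2. In Item 3, applying Item 2 to the $\kappa$ groups leaves a polynomial of degree less than $\rho'$ with $\rho'$ zeros.
\end{proof}

Construction \ref{constr TB} therefore gives a $k$-dimensional LRC. It need not be MR, but we now show that the fibres can be chosen so that it is. Set
$$ \lambda=\min\{g,h,k\},\qquad\Lambda=\sum_{i=0}^{\lambda-1}\binom{g-1}{i}(2^w-1)^i\le2^{n-w}. $$

\begin{theorem}\label{th TB}
There is a constant $c_w$, depending only on $w$, with the following property. For every prime $q\ge c_w(g+\lambda\Lambda)$ and $\phi=x^w-x$, some choice of $\alpha_1,\dots,\alpha_g$ makes the code of Construction \ref{constr TB} an MR-LRC.
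\end{theorem}
\begin{proof}
Put $\psi_i=\phi^{\lfloor i/r\rfloor}x^{\,i\bmod r}$. Call $S\subseteq\F_q$ \emph{good} if no non-zero element of $V(r,|S|)$ vanishes on $S$, that is, if evaluation $V(r,|S|)\to\F_q^S$ is bijective. The empty set is good. We choose the $\alpha_j$ one at a time, so that every admissible subset of $\Gamma_1\cup\dots\cup\Gamma_j$ that meets at most $\lambda$ groups is good.

Suppose that $\alpha_1,\dots,\alpha_{j-1}$ have been chosen. Let $S'$ be an admissible subset of their fibres that meets at most $\lambda-1$ groups. There are at most $\Lambda$ such sets. Let $s\in[r]$. Since $S'$ is good, for $0\le i<s$ there is a unique polynomial
$$ f_i\in\psi_{|S'|+i}+V(r,|S'|) $$
that vanishes on $S'$. These $s$ polynomials form a basis of the subspace of $V(r,|S'|+s)$ vanishing on $S'$. Hence, for a set $S''$ of $s$ points in a new fibre, $S'\cup S''$ is good if and only if $\det(f_i(\omega))_{i,\,\omega\in S''}\ne0$.

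The remainder of $\deg f_i$ modulo $w$ is $(|S'|+i)\bmod r$, and these remainders are distinct because $s\le r$. Moreover, $\deg f_i<\lambda w$ because $|S'|+s\le\lambda r$. By Lemma \ref{lemma uniform}, all the pairs $(S',s)$ together exclude at most $r\Lambda\cdot2^w\lambda w$ split values. Fewer than $g$ values have been used already. By (F2), if $c_w$ is large enough then some split value remains, and we take it as $\alpha_j$.

Finally, let $S$ be any admissible set of size $k$, and let $f\in V(r,k)$ vanish on $S$. Delete from $S$ the groups in which it has $r$ nodes, and call the rest $S_0$. Since $\sum_j(r-|S\cap\Gamma_j|)=h$, the set $S_0$ meets at most $h$ groups. It also meets at most $\min\{g,k\}$ groups, so it is good. By Lemma \ref{lemma TB}, dividing $f$ by $\phi-\alpha_j$ for each deleted group gives an element of $V(r,|S_0|)$ that vanishes on $S_0$. Hence $f=0$.
\end{proof}

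By Bertrand's postulate, for fixed $w$ we may take $q=O(g2^n)$. If $h\ge2$ is also fixed, we may take $q=O(g^{h-1})$.

\subsection{Explicit codes over alphabets of polynomial size}\label{subsec explicit}

For $a\in\F_{q^r}^*$, let $N_i(a)=a^{1+q+\dots+q^{i-1}}$, with $N_0(a)=1$. Thus $N_r(a)\in\F_q^*$ is the norm of $a$. To a polynomial $F=\sum_iF_ix^i$ over $\F_{q^r}$ we attach the $\F_q$-linear map
$$ F^{\D_a}:\F_{q^r}\to\F_{q^r},\qquad\beta\mapsto\sum_iF_iN_i(a)\beta^{q^i}. $$
We use the theorem of \cite{linearizedRS} that linearized Reed--Solomon codes have maximum sum-rank distance. It states that if $a_1,\dots,a_g\in\F_{q^r}^*$ have distinct norms, and $F\ne0$ has degree less than $gr$, then
\begin{equation}\label{eq kernel}
\sum_{j=1}^g\dim_{\F_q}\ker F^{\D_{a_j}}\le\deg F.
\end{equation}
The next construction is that of \cite{universal}, with the evaluation data chosen so that the outer code is an ordinary GRS code.

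\begin{construction}\label{constr scalar}
Let $q\equiv1\pmod r$ be a prime power with $q>\max\{gr,w-2\}$. Let $\gamma$ generate $\F_q^*$, and put $\zeta=\gamma^{(q-1)/r}$ and $a_j=\gamma^{j-1}$. Let $\theta$ satisfy $\theta^{q-1}=\zeta$. Then $\theta^{q^r}=\zeta^r\theta=\theta$, so $\theta\in\F_{q^r}$. Let $G_{\rm loc}$ be a systematic generator matrix of a $[w,r]$ MDS code over $\F_q$, which exists as $w\le q+1$. A polynomial $F\in\F_{q^r}[x]$ of degree less than $k$ is encoded by storing in group $j$ the vector
$$ \big(F(a_j),\ \theta F(a_j\zeta),\ \dots,\ \theta^{r-1}F(a_j\zeta^{r-1})\big)\,G_{\rm loc}. $$
\end{construction}

\begin{theorem}\label{th explicit}
Construction \ref{constr scalar} gives a linear MR-LRC over $\F_{q^r}$. Its restriction to the first $r$ nodes of every group is a GRS code of length $N$ and dimension $k$.
\end{theorem}
\begin{proof}
Since $g\le(q-1)/r$, the norms $N_r(a_j)=a_j^r$ are distinct. So are the $N$ points $a_j\zeta^e$, which proves the second claim.

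The elements $1,\theta,\dots,\theta^{r-1}$ are eigenvectors of $\beta\mapsto\beta^q$ with distinct eigenvalues, so they form a basis of $\F_{q^r}$ over $\F_q$. As $a_j,\zeta\in\F_q$, we have
$$ F^{\D_{a_j}}(\theta^e)=\sum_iF_ia_j^i\zeta^{ei}\theta^e=\theta^eF(a_j\zeta^e). $$
Thus group $j$ stores the values of $F^{\D_{a_j}}$ at the entries of $(1,\theta,\dots,\theta^{r-1})G_{\rm loc}$. Any $r$ of these entries form a basis, so the code is an LRC. If the codeword of $F$ vanishes on an admissible set of size $k$, then the left side of (\ref{eq kernel}) is at least $k$, and so $F=0$.
\end{proof}

In this code only $r$ nodes per group hold Reed--Solomon symbols. We next spread such symbols evenly over all nodes, so that a coalition holds a smaller fraction of them.

\begin{construction}\label{constr array}
Let $M={\rm lcm}(r,w)$, $\ell=M/r$ and $\ell'=M/w$. Let $q\equiv1\pmod M$ be a prime power with $q>\max\{gM,w\ell-2\}$. Apply Construction \ref{constr scalar} with locality $M$, group size $w\ell$ and dimension $k\ell$. Each group then has $M$ Reed--Solomon coordinates, indexed by a coset of the $M$th roots of unity, and $w(\ell-\ell')$ parity coordinates. Divide that coset into $w$ cosets of the $\ell'$th roots of unity. Give each of the $w$ nodes one of these smaller cosets and $\ell-\ell'$ of the parities.
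\end{construction}

\begin{corollary}\label{cor array}
Construction \ref{constr array} gives an array MR-LRC over $\F_{q^M}^\ell$ with parameters $g,r,\delta,k$. Its messages correspond to the tuples $(f_0,\dots,f_{\ell'-1})$ of polynomials over $\F_{q^M}$ with
$$ \deg f_e<\lceil(k\ell-e)/\ell'\rceil\le\lceil kw/r\rceil. $$
There are distinct elements $\omega_z\in\F_q$ such that each node $z$ can compute all the values $f_e(\omega_z)$.
\end{corollary}
\begin{proof}
Any $r$ nodes of a group hold $M$ of its coordinates. An admissible set of $k$ nodes holds $k\ell$ coordinates, at most $M$ in each group. So the first claim follows from Theorem \ref{th explicit}.

Write $F=\sum_{e<\ell'}f_e(x^{\ell'})x^e$, which gives the degree bounds since $\ell/\ell'=w/r$. On the coset of node $z$, the function $x^{\ell'}$ has a constant value $\omega_z$, and different cosets give different values. Node $z$ thus knows $\ell'$ values of the polynomial $\sum_{e<\ell'}f_e(\omega_z)x^e$, and can interpolate it.
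\end{proof}

For fixed $r$ and $\delta$, both constructions allow $q=O(g)$: take a suitable power of a fixed prime congruent to $1$ modulo $M$.

\section{PIR schemes for MR-LRC databases and their optimality}\label{sec schemes}

\subsection{First scheme: Polynomial queries}\label{subsec first}

We describe the star product scheme \cite{hollanti,transitive,kumar} in a form suited to our codes. Let the participating nodes be indexed by an abelian group $P$ of order $\nu$, and let them carry distinct labels $\omega_z$ in a finite field $\F$. Let $\C\subseteq\F^P$ be the linear storage code. Assume that we are given a linear code $\J\subseteq\F^P$ of dimension $\iota<\nu$, and sets $I,E\subseteq P$, such that:
\begin{itemize}
\item[(a)] $(p(\omega_z)c_z)_{z\in P}\in\J$ for all $c\in\C$ and all $p\in\F[x]$ of degree less than $\tau$;
\item[(b)] every translate of $I$ is an information set of $\C$;
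\item[(c)] every translate of $P\setminus E$ is an information set of $\J$.
\end{itemize}
Each file has $|E|=\nu-\iota$ stripes, indexed by $v\in E$, and $Y^{i,v}\in\C$ denotes the encoding of stripe $v$ of file $i$. To retrieve file $i$, the user runs one iteration for each $u\in I$.

\textbf{Step 1, Queries:} For all $i'\in[m]$ and $v\in E$, choose a fresh uniformly random polynomial $p^{i',v}$ of degree less than $\tau$. Send to node $z$ the coefficients
$$ q_z^{i',v}=\begin{cases}p^{i',v}(\omega_z)+1&\text{if }i'=i\text{ and }z=u+v,\\ p^{i',v}(\omega_z)&\text{otherwise.}\end{cases} $$

\textbf{Step 2, Responses:} Node $z$ returns the single symbol $\sum_{i',v}q_z^{i',v}Y_z^{i',v}$. By (a), the vector of responses is a codeword of $\J$ plus a vector supported on $u+E$. The entry of the latter at $u+v$ is $Y^{i,v}_{u+v}$.

\textbf{Step 3, File reconstruction:} By (c), the responses outside $u+E$ determine the codeword of $\J$. Subtracting it reveals $Y^{i,v}_{u+v}$ for all $v\in E$. After all iterations, the user knows $Y^{i,v}$ on $I+v$, which determines stripe $v$ by (b). The rate is $|E|/\nu=1-\iota/\nu$.

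\textbf{Proof of privacy:} The values of a uniform polynomial of degree less than $\tau$ at up to $\tau$ distinct points are independent and uniform. The polynomials are independent of each other. Hence the whole list of coefficients seen by up to $\tau$ nodes is uniform, whatever $i$ is.

For a GRS code of dimension $k$ with $k+\tau\le\nu$, take $P=\Z_\nu$ and let $\J$ be the GRS code of dimension $k+\tau-1$ with the same points and multipliers. All sets of the right sizes satisfy (b) and (c), and we recover the rate (\ref{eq grs rate}) for length $\nu$. For Tamo--Barg codes we obtain the following.

\begin{lemma}\label{lemma rate}
For $1\le\tau<d$, every code from Construction \ref{constr TB} has a $\tau$-private scheme of rate $R_1$, as given in (\ref{eq new rate}).
\end{lemma}
\begin{proof}
Take $P=\Z_g\times\Z_w$, with the evaluation points as labels. Let $I$ have $r$ nodes in each of $\kappa$ groups and $\rho$ nodes in another. Its translates have the same shape, so (b) holds by Lemma \ref{lemma TB}.

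Suppose that $\tau\ge\delta$. The polynomials in $V(r,k)$ have degree at most $\kappa w+\rho-1=n-d$. Let $\J$ be the Reed--Solomon code of dimension
$$ \iota=n-d+\tau=k+\tau-1+\kappa(\delta-1)<n. $$
Then (a) and (c) hold.

Suppose that $\tau<\delta$. Put $r'=r+\tau-1<w$ and $\rho'=\rho+\tau-1\le r'$, and let
$$ \iota=\kappa r'+\rho'=k+\tau-1+\kappa(\tau-1)\le gr'<n. $$
Multiplying a generator $\phi^lx^e$ of $V(r,k)$ by $x^{e'}$, with $e'<\tau$, gives a generator of $V(r',\iota)$. So the evaluation code $\J$ of $V(r',\iota)$ satisfies (a). Let $P\setminus E$ have $r'$ nodes in each of $\kappa$ groups and $\rho'$ nodes in another. By Lemma \ref{lemma TB}, $\J$ has dimension $\iota$ and (c) holds.

In both cases $1-\iota/n=R_1$.
\end{proof}

\subsection{Second scheme: Separate components}\label{subsec second}

Suppose that a stripe is a tuple of polynomials $(f_e)_e$, subject only to $\deg f_e<k_e$. Suppose that there are $\nu$ servers with distinct labels $\omega_z$, that server $z$ can compute all the values $f_e(\omega_z)$, and that $c_e=\nu-k_e-\tau+1\ge1$ for all $e$. Let the number $b$ of stripes be a common multiple of the $c_e$.

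For each $e$ with $k_e>0$ and each block of $c_e$ stripes, run the first scheme on the Reed--Solomon code formed by the values of $f_e$, with fresh randomness. The combined scheme is $\tau$-private and downloads $\nu b\sum_ek_e/c_e$ field elements. Its rate is
\begin{equation}\label{eq components}
\frac{\sum_ek_e}{\nu\sum_ek_e/c_e}\ \ge\ 1-\frac{\max_ek_e+\tau-1}{\nu},
\end{equation}
and the inequality is strict if the positive $k_e$ are not all equal. By Corollary \ref{cor array}, this applies to Construction \ref{constr array}, with the $n$ nodes as servers.

It also applies to the code of \cite{source} in the group model. There, a stripe is a polynomial $F$ over $\F_{q^r}$ of degree less than $k$. Group $j$ knows the map $F^{\D_{a_j}}$, and the norms $\alpha_j=N_r(a_j)$ are distinct. As in \cite{hoermann}, put $f_e(y)=\sum_lF_{lr+e}y^l$ for $0\le e<r$. Since $N_{lr+e}(a_j)=\alpha_j^lN_e(a_j)$ and $\beta^{q^r}=\beta$, we get
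\begin{equation}\label{eq split}
F^{\D_{a_j}}(\beta)=\sum_{e=0}^{r-1}f_e(\alpha_j)N_e(a_j)\beta^{q^e}.
\end{equation}
The maps $\beta\mapsto\beta^{q^e}$, $0\le e<r$, are linearly independent over $\F_{q^r}$, so group $j$ can compute every $f_e(\alpha_j)$. Here $k_e=\kappa+1$ for $e<\rho$, and $k_e=\kappa$ otherwise. The condition $k+rt\le N$ says exactly that $c=g-t-\kappa\ge1$. Taking $\nu=g$ and $\tau=t$ gives the rate
\begin{equation}\label{eq group rate}
R_G=\frac kg\left(\frac{\rho(\kappa+1)}{c}+\frac{(r-\rho)\kappa}{c+1}\right)^{-1}\ \ge\ \frac cg=\frac{N-k-rt+\rho}{N}.
\end{equation}
The responses are ordinary $\F_{q^r}$-linear combinations of the symbols of a group, in place of the matrix products of \cite{source}.

\subsection{An upper bound for all MR-LRCs}\label{subsec bound}

In this subsection, the code is any MR-LRC as in Definition \ref{def MR}, and the scheme is any scheme as in Definition \ref{def PIR}. Neither has to be linear.

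\begin{lemma}\label{lemma leak}
If the scheme is private against $T$, then for every set $S$ of nodes,
$$ \sum_{i=1}^mI\big(X^i;A^i_{S\cup T}\mid Y^i_S,Q^i\big)\le D. $$
\end{lemma}
\begin{proof}
Recall that $Y_S$ contains the symbols of all files at $S$. The responses $A^i_S$ are determined by $(Y_S,Q^i)$, and the other files are independent of $(X^i,Q^i)$. So the $i$th term is at most
$$ I(X^i;Y_S,A^i_T\mid Y^i_S,Q^i)=I(X^i;A^i_T\mid Y_S,Q^i). $$
Let $A_T(\mathbf q)$ denote the responses of $T$ to fixed queries $\mathbf q$. As the queries are independent of the files, the right side is the mean of $I(X^i;A_T(\mathbf q)\mid Y_S)$ when $\mathbf q$ is distributed as $Q^i_T$. By privacy, this distribution is the same for every $i$. The files remain independent given $Y_S$, so for each $\mathbf q$,
$$ \sum_iI(X^i;A_T(\mathbf q)\mid Y_S)\le I(X^1,\dots,X^m;A_T(\mathbf q)\mid Y_S)\le H(A_T(\mathbf q)). $$
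The mean of the last entropy is at most $\sum_{z\in T}D_z\le D$.
\end{proof}

We also need an elementary inequality. Suppose that $X$ and a tuple $(V_0,\dots,V_s)$ of independent variables determine each other, and that $Q$ is independent of $X$. Let $V_{-p}$ be the tuple with $V_p$ omitted. Then, for any $A$,
\begin{equation}\label{eq chain}
I(X;A\mid V_0,Q)=\sum_{p=1}^sI(V_p;A\mid V_0,\dots,V_{p-1},Q)\le\sum_{p=1}^sI(X;A\mid V_{-p},Q).
\end{equation}
Indeed, the $p$th term in the middle is $H(V_p)-H(V_p\mid A,V_0,\dots,V_{p-1},Q)$, and further conditioning can only decrease the subtracted entropy.

\begin{theorem}\label{th bound}
Let $\tau\ge1$ and $\mu=\min\{\tau,\delta\}$. If $\tau<d$, then every $\tau$-private scheme for $m$ files stored with an MR-LRC has rate
$$ R\le1-\frac{k+\tau-1+(\lfloor k/r\rfloor-1)(\mu-1)}{n}+\frac km. $$
If $\tau\ge d$, then $R\le k/m$.
\end{theorem}
\begin{proof}
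Let $\tau<d$. Take an information set $U$ with $r$ nodes in each of $\lfloor k/r\rfloor$ groups, which we call \emph{full}, and with its remaining nodes in one other group. Choose $\mu-1$ \emph{extra} nodes outside $U$ in each full group, and then a set $O$ of $\tau-\mu$ nodes not yet chosen. Let $B$ consist of $U$, the extra nodes and $O$. Then
$$ |B|=k+\tau-1+(\lfloor k/r\rfloor-1)(\mu-1). $$
This is at most the number $\iota<n$ in the proof of Lemma \ref{lemma rate}, so $O$ can be chosen.

For $z\in U$, let $T_z$ consist of $z$, the extra nodes in the group of $z$ (if any), and $O$. Then $|T_z|\le\tau$. The set $S_z=B\setminus T_z$ consists of $U\setminus\{z\}$ and of extra nodes from groups in which $U\setminus\{z\}$ has $r$ nodes. By locality, $Y^i_{S_z}$ and $Y^i_{U\setminus\{z\}}$ determine each other. Apply (\ref{eq chain}) to the $k$ independent symbols of $Y^i_U$, with $V_0$ constant, and then apply Lemma \ref{lemma leak}:
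$$ \sum_{i=1}^mI(X^i;A^i_B\mid Q^i)\le\sum_{z\in U}\sum_{i=1}^mI\big(X^i;A^i_{S_z\cup T_z}\mid Y^i_{S_z},Q^i\big)\le kD. $$
On the other hand, the user recovers $X^i$, so
$$ L=I(X^i;A^i\mid Q^i)\le I(X^i;A^i_B\mid Q^i)+\sum_{z\notin B}D_z. $$
Averaging over $i$ gives $L\le kD/m+\sum_{z\notin B}D_z$. The same argument applies to every translate of $B$. Averaging over the translates gives $L\le(k/m+1-|B|/n)D$, as claimed.

Let $\tau\ge d$. Let $S$ consist of $\kappa$ whole groups and $\rho-1$ further nodes, and let $T$ be its complement, of size $d$. Then $Y^i_S$ is determined by $k-1$ symbols, so $I(X^i;A^i\mid Y^i_S,Q^i)=H(X^i\mid Y^i_S)\ge L/k$. Lemma \ref{lemma leak} gives $mL/k\le D$.
\end{proof}

\subsection{Summary of rates and parameters}

\begin{theorem}\label{th summary}
Let $g,r,\delta,k$ be positive integers with $w=r+\delta-1\ge2$ and $k\le N=gr$, and let the number $m$ of files be arbitrary.
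\begin{enumerate}
\item For each row of the following table there is an MR-LRC with these parameters which, for every $\tau\ge1$ in the stated range, has a $\tau$-private PIR scheme of at least the stated rate. The first and third codes are linear. The second is an array code, with $M={\rm lcm}(r,w)$. The implied constants depend only on $r$ and $\delta$.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
\hline
Code&Alphabet&Range&Rate\\
\hline\hline
Construction \ref{constr TB}&$\F_q$, $q=O(g+\lambda\Lambda)$&$\tau<d$&$R_1=\frac{d-\tau+\kappa\max\{0,\delta-\tau\}}{n}$\\
\hline
Construction \ref{constr array}&$\F_{q^M}^{M/r}$, $q=O(g)$&$\tau\le n-\lceil kw/r\rceil$&$R_2=\frac{n-\lceil kw/r\rceil-\tau+1}{n}$\\
\hline
Construction \ref{constr scalar}&$\F_{q^r}$, $q=O(g)$&$\tau\le N-k$&$R_3=\frac{N-k-\tau+1}{N}$\\
\hline
\end{tabular}
\end{center}
\item Let $C_m$ be the supremum of the rates of $\tau$-private schemes over all MR-LRCs with these parameters and all alphabets. For $1\le\tau<d$,
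$$ R_1\le C_m\le R_1+\frac km+\begin{cases}0&\text{if }r\mid k,\\ (\min\{\tau,\delta\}-1)/n&\text{otherwise.}\end{cases} $$
For $\delta\le\tau<d$, also $C_m\le R_2+2(\delta-1)/n+k/m$. For $\tau\ge d$, $C_m\le k/m$.
\item Let $t\ge1$ and $k+rt\le N$. Then $wt<d$, and $R_1\ge R_0$ for $\tau=wt$, strictly if $\delta\ge2$ and $\rho\ge2$. In the group model, the code of \cite{source} has a scheme private against $t$ groups with the rate $R_G$ of (\ref{eq group rate}), and $R_G>R_0$ if $r,k\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first row follows from Theorem \ref{th TB} and Lemma \ref{lemma rate}, and the second from Corollary \ref{cor array} and (\ref{eq components}). For the third, run the first scheme on the GRS code of Theorem \ref{th explicit}, and send no queries to the parity nodes.

Item 2 follows from Theorem \ref{th bound}, since $\kappa-(\lfloor k/r\rfloor-1)$ is $0$ if $r\mid k$ and $1$ otherwise. For $R_2$, we also use
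$$ \lceil kw/r\rceil\le k+\lceil k/r\rceil(\delta-1)\le k+(\lfloor k/r\rfloor-1)(\delta-1)+2(\delta-1). $$

For Item 3, let $c=g-t-\kappa\ge1$. Then $d-wt=cw-\rho+1>0$. As $\tau=wt\ge\delta$, we have
$$ R_1=\frac cg-\frac{\rho-1}{n},\qquad R_0=\frac cg-\frac{\rho-1}{N}. $$
Here $n\ge N$, with strict inequality if $\delta\ge2$. Finally, let $r,k\ge2$. If $\rho\ge2$, then $R_G\ge c/g>R_0$. If $\rho=1$, then $\kappa\ge1$ and $\rho<r$, so the inequality in (\ref{eq components}) is strict and $R_G>c/g=R_0$.
\end{proof}

The first scheme uses $k$ iterations and $b<n$ stripes. Each iteration takes $O(mbn\tau)$ field operations for the queries and $O(mb)$ at each node. With precomputed matrices, reconstruction takes $O(kn^2)$ operations in total. In our applications of the second scheme the $c_e$ take at most two values, so $n^2$ stripes suffice. As in \cite{source}, all costs are at most linear in $m$ when the other parameters are fixed.

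\subsection{Worked example}

Let $g=3$, $r=\delta=2$ and $k=4$, so that $n=9$, $N=6$ and $d=5$. The scheme of \cite{source} works over $\F_{16}$ and protects against one group, at rate $1/6$.

For such a small case, the code of \cite{tamo-barg} over $\F_{13}$ with $\phi=x^3$ is enough. Give node $(j,l)\in\Z_3\times\Z_3$, with $0\le j,l\le2$, the label $2^j3^l$. The groups are
$$ \{1,3,9\},\qquad\{2,6,5\},\qquad\{4,12,10\}, $$
and $V(2,4)=\langle1,x,x^3,x^4\rangle$. An admissible set of size $4$ has two nodes in some group. If $f\in V(2,4)$ vanishes on such a set, then Lemma \ref{lemma TB} leaves a polynomial of degree at most $1$ with two zeros. Hence the code is MR.

Take $\tau=3$, $I=\{0,1\}\times\{0,1\}$ and $E=\{(0,0),(0,1)\}$, so that each file has two stripes. Consider the iteration $u=(0,0)$.

\textbf{Step 1, Queries:} The user evaluates a random polynomial of degree at most $2$ for each stripe of each file. For the desired file, it adds $1$ to the first coefficient at the node with label $1$, and to the second coefficient at the node with label $3$.

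\textbf{Step 2, Responses:} The nine responses are the values of a polynomial of degree at most $6$, with one desired symbol added at each of the labels $1$ and $3$.

\textbf{Step 3, File reconstruction:} The other seven responses determine that polynomial, and hence the two symbols. The four iterations yield $8$ file symbols from $36$ downloaded symbols.

The rate is $2/9>1/6$, and all $84$ triples of nodes are covered, not only the three local groups. The same code gives the rates $5/9$, $3/9$ and $1/9$ for $\tau=1$, $2$ and $4$. All four rates are optimal as $m\to\infty$.

\section{Further considerations}\label{sec further}

\subsection{Coalitions of groups and nodes}

Let $r\mid k$. Then $R_G=(d-wt+r-1)/n$, which exceeds the rate $R_1$ for $wt$ arbitrary nodes by $(r-1)/n$. In this case $R_G$ needs no cooperation inside groups. All components in (\ref{eq split}) have the same dimension and can share their queries, so $r$ nodes per group can answer separately, and the user can separate the components. This gain disappears as soon as one more node may join the coalition.

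\begin{proposition}
Let $r\mid k$, let $t,\tau'\ge1$, and suppose that $wt+\tau'<d$. If a scheme as in Definition \ref{def PIR}, on an MR-LRC, is private against every union of $t$ groups and $\tau'$ nodes, then
$$ R\le\frac{d-wt-\tau'}{n}+\frac km. $$
Thus, as $m\to\infty$, the rate $R_1$ with $\tau=wt+\tau'$ is also optimal for this weaker privacy requirement.
\end{proposition}
\begin{proof}
Let $K=k/r$. Let $B$ consist of $\Gamma_1,\dots,\Gamma_{K+t-1}$, a set $J$ of $r$ nodes in another group, and $\tau'-1$ further nodes. This is possible because $|B|=n-d+wt+\tau'<n$. For $p\in[K]$, let $S_p$ be the union of the first $K$ groups other than $\Gamma_p$. For $z\in J$, let $S_{p,z}=S_p\cup(J\setminus\{z\})$. Then $B\setminus S_{p,z}$ consists of $t$ groups and $\tau'$ nodes.

Apply (\ref{eq chain}) first to the contents of the first $K$ groups, and then to $V_0=Y^i_{S_p}$ and the $r$ symbols of $Y^i_J$. In both cases the variables are independent and determine $X^i$, by maximal recoverability. With Lemma \ref{lemma leak}, we get
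$$ \sum_iI(X^i;A^i_B\mid Q^i)\le\sum_{p,z}\sum_iI\big(X^i;A^i_B\mid Y^i_{S_{p,z}},Q^i\big)\le kD. $$
Averaging over $i$ and over the translates of $B$, as in Theorem \ref{th bound}, finishes the proof.
\end{proof}

\subsection{Remaining gaps}

When $r\nmid k$, we determine the optimal asymptotic rate only up to $(\min\{\tau,\delta\}-1)/n$. We also do not know whether the rate $R_1$ itself can be reached over alphabets of size polynomial in $g$ when both $k$ and $h$ grow linearly with $g$. Construction \ref{constr array} comes within $2(\delta-1)/n$ of it for $\tau\ge\delta$, but for $2\le\tau<\delta$ the gap can be larger.

\begin{thebibliography}{99}
\small
\bibitem{allaix} M. Allaix, L. Holzbaur, T. Pllaha and C. Hollanti. Quantum private information retrieval from coded and colluding servers. arXiv:2001.05883, 2020.
\bibitem{acgh} E. Arbarello, M. Cornalba, P. A. Griffiths and J. Harris. \emph{Geometry of Algebraic Curves, Vol.~I}. Springer, 1985.
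\bibitem{banawan} K. Banawan and S. Ulukus. The capacity of private information retrieval from coded databases. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{blaum} M. Blaum, J. L. Hafner and S. Hetzler. Partial-MDS codes and their application to RAID type of architectures. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. \emph{J. ACM} 45, 1998.
\bibitem{cohen} S. D. Cohen. The distribution of polynomials over finite fields. \emph{Acta Arith.} 17, 1970.
\bibitem{transitive} R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, A.-L. Horlemann-Trautmann, D. Karpuk and I. Kubjas. $t$-private information retrieval schemes using transitive codes. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{hollanti} R. Freij-Hollanti, O. W. Gnilke, C. Hollanti and D. A. Karpuk. Private information retrieval from coded databases with colluding servers. \emph{SIAM J. Appl. Algebra Geom.} 1, 2017.
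\bibitem{gopalan-MR} P. Gopalan, C. Huang, B. Jenkins and S. Yekhanin. Explicit maximally recoverable codes with locality. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{gopalan} P. Gopalan, C. Huang, H. Simitci and S. Yekhanin. On the locality of codeword symbols. \emph{IEEE Trans. Inf. Theory} 58, 2012.
\bibitem{gopi} S. Gopi, V. Guruswami and S. Yekhanin. Maximally recoverable LRCs: A field size lower bound and constructions for few heavy parities. \emph{IEEE Trans. Inf. Theory} 66, 2020.
\bibitem{holzbaur} L. Holzbaur, R. Freij-Hollanti, J. Li and C. Hollanti. Towards the capacity of private information retrieval from coded and colluding servers. arXiv:1903.12552.
\bibitem{hoermann} F. H\"ormann and A.-L. Horlemann. Distinguishers for skew and linearized Reed--Solomon codes. arXiv:2604.12954, 2026.
\bibitem{kamath} G. M. Kamath, N. Prakash, V. Lalitha and P. V. Kumar. Codes with local regeneration and erasure correction. \emph{IEEE Trans. Inf. Theory} 60, 2014.
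\bibitem{kumar} S. Kumar, H.-Y. Lin, E. Rosnes and A. Graell i Amat. Achieving maximum distance separable private information retrieval capacity with linear codes. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{linearizedRS} U. Mart\'inez-Pe\~nas. Skew and linearized Reed--Solomon codes and maximum sum rank distance codes over any division ring. \emph{J. Algebra} 504, 2018.
\bibitem{source} U. Mart\'inez-Pe\~nas. Private information retrieval from locally repairable databases with colluding servers. \emph{Finite Fields Appl.} 96, 102421, 2024. arXiv:1901.02938.
\bibitem{universal} U. Mart\'inez-Pe\~nas and F. R. Kschischang. Universal and dynamic locally repairable codes with maximal recoverability via sum-rank codes. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{micheli} G. Micheli. Constructions of locally recoverable codes which are optimal. \emph{IEEE Trans. Inf. Theory} 66, 2020.
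\bibitem{papailiopoulos} D. S. Papailiopoulos and A. G. Dimakis. Locally repairable codes. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{serre} J.-P. Serre. \emph{Topics in Galois Theory}. Jones and Bartlett, 1992.
\bibitem{sun-colluding} H. Sun and S. A. Jafar. The capacity of robust private information retrieval with colluding databases. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{sun-conjecture} H. Sun and S. A. Jafar. Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{disguise} R. Sun, R. Tao, J. Xu and Y. Zhang. A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond. arXiv:2603.10769, 2026.
\bibitem{sun-zhang} R. Sun and Y. Zhang. The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers. arXiv:2610.37412, 2026.
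\bibitem{tamo-barg} I. Tamo and A. Barg. A family of optimal locally recoverable codes. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{tpd} I. Tamo, D. S. Papailiopoulos and A. G. Dimakis. Optimal locally repairable codes and connections to matroid theory. \emph{IEEE Trans. Inf. Theory} 62, 2016.
\end{thebibliography}

\end{document}
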